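# Long-time convergence and breakdown of the Crank–Nicolson SAV scheme for the Cahn–Hilliard equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Crank–Nicolson scalar auxiliary variable (SAV) time discretization of the Cahn–Hilliard equation, with the quartic potential on a box of dimension at most three. Suppose that the exact solution tends to a nonconstant equilibrium, and let $\Gamma$ be the maximum, on that equilibrium, of the second derivative of the explicitly treated potential. If $\Gamma>0$, as for the standard splitting and well separated phases, we prove that for generic smooth data the scheme misses the equilibrium for *every* time step $\tau$, by an amount independent of $\tau$. For data of exact regularity $s>2$ and a linearly stable equilibrium, accuracy is lost at the time $(s-1)\log(1/\tau)/(2\Gamma^2)$, to leading order. If $\Gamma<0$, the data are smooth and the equilibrium is nondegenerately stable, we prove second-order convergence uniformly in time.

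**Key words.** gradient flows, energy stability, scalar auxiliary variable, Cahn–Hilliard, long-time error analysis

**AMS subject classifications.** 65M12, 65M15, 35K35, 35B40

## 1. Introduction

The purpose of this paper is to decide when the unconditional energy stability of the Crank–Nicolson SAV scheme [16] leads to the correct long-time behavior. The scheme is linear and second order, and it dissipates a modified energy for every time step. Shen and Xu [15] stressed that such an energy law does not by itself identify what is being computed, and they gave convergence and error results on bounded time intervals. Energy stable schemes, however, are mainly wanted for long computations.

Later work includes error estimates for higher-order SAV methods [1] and, for the first-order scheme, estimates that are polynomial in the inverse interface width [13]. These also concern bounded intervals. Bouchriti, Pierre, and Alaa [5] observed that limit points of SAV sequences solve a modified stationary equation, and Li and Wang [12] exhibited wrong-signed increments at large time steps. Neither result prevents a small time step from giving an accurate solution for all time. We show that, with the standard splitting, generically no time step does.

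Let $\Omega\subset\mathbb R^d$, $d\le3$, be a box with periodic or homogeneous Neumann boundary conditions, and consider

$$u_t=\Delta(-\Delta u+u^3-u),\qquad u(0)=u^0.\tag{1.1}$$

For $\lambda\ge0$ and $C_0>0$, set $A=-\Delta$, $L=A+\lambda$, and

$$g(u)=u^3-(1+\lambda)u,\qquad Q[u]=\Big(\int_\Omega\tfrac14(u^2-1-\lambda)^2dx+C_0\Big)^{1/2}.$$

For any sequence we write $z^{n+1/2}=\frac12(z^{n+1}+z^n)$ and $\bar z^n=\frac32z^n-\frac12z^{n-1}$. The scheme, which is (5.1) in [15], reads

$$v^n:=u^{n+1}-u^n=-\tau A\big(Lu^{n+1/2}+\xi^ng(\bar u^n)\big),\tag{1.2}$$

$$\xi^n=\frac{r^{n+1/2}}{Q[\bar u^n]},\qquad r^{n+1}-r^n=Q'[\bar u^n]v^n=\frac{(g(\bar u^n),v^n)}{2Q[\bar u^n]}.\tag{1.3}$$

We start from $u^{-1}=u^0$ and $r^0=Q[u^0]$. The mean $m$ of $u^n$ is conserved, and $\frac12(Lu^n,u^n)+(r^n)^2$ decreases by $\tau^{-1}\|A^{-1/2}v^n\|^2$ at each step. Hence, for $u^0\in H^1$, there is an $M$ independent of $\tau$ such that

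$$\sup_n\big(\|u^n\|_1+|\xi^n|\big)\le M,\qquad\sum_n\|v^n\|_{-1}^2\le M\tau.\tag{1.4}$$

Solutions of (1.1) converge to equilibria (see [14] for smooth domains); where we use this, we state it as a hypothesis. For an equilibrium $u_\infty$, define

$$\Gamma=\max_{\bar\Omega}g'(u_\infty)=3\|u_\infty\|_{L^\infty}^2-1-\lambda,\qquad\mathcal H(\phi)=\int_\Omega|\nabla\phi|^2+(3u_\infty^2-1)\phi^2dx.$$

We call $u_\infty$ *linearly stable* if $\mathcal H\ge0$ on functions of mean zero, and *nondegenerately stable* if $\mathcal H$ is positive definite there. For well separated phases and the standard choice $\lambda=0$, $\Gamma$ is close to $2$. Our results are as follows.

- If $\Gamma>0$ and $u_\infty$ is nonconstant, then for generic smooth data, and for all nowhere smooth $H^1$ data, $\limsup_n\|u^n-u_\infty\|\ge\delta_0>0$ for every $\tau$. No other rule for $\xi^n$ that retains (1.4) makes $u^n$ converge to $u_\infty$ (Theorem 3.1).
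- If, moreover, $u(t)\to u_\infty$, the limit is linearly stable, and $u^0$ has exact regularity $s>2$, the error tends to zero up to the time $(s-1)\log(1/\tau)/(2\Gamma^2)$ and then becomes of order one, at leading order in this time scale (Theorem 3.2).
- If $\Gamma<0$, $u^0$ is smooth, and $u(t)$ tends to a nondegenerately stable $u_\infty$, the error is $O(\tau^2)$ uniformly in time (Theorem 4.1).

Thus the auxiliary variable does not remove the need for a concave explicit part.

A model computation shows the mechanism. Linearize (1.2) at a constant state, with $\xi$ frozen and $\gamma=\xi g'(u)$. The wave number $\eta/\sqrt\tau$ has an amplification factor $-1-\tau\omega+O(\tau^2)$, where

$$\omega(\gamma,\eta)=4\gamma\eta^{-2}-4\eta^{-4}=\gamma^2-(\gamma-2\eta^{-2})^2.\tag{1.5}$$

If $\gamma>0$, a parasitic mode grows at the rate $\gamma^2$, however small $\tau$ is. The weak damping of the Crank–Nicolson/Adams–Bashforth method is classical [2]. Stabilized versions are known to be energy stable under sufficient conditions [17]; when $\xi^n=1$, their term $B(u^{n+1}-2u^n+u^{n-1})$ amounts to taking $\lambda=2B$. Our task is to prove that the nonlinear, energy stable scheme cannot suppress this mode and remain accurate. The main idea is that the equation for the increments is dissipative *backward* in time inside a pure phase. A phase that survives forever therefore forces the initial datum to be smooth there.

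Section 2 proves this regularity property. Section 3 treats nonconvergence and the breakdown time, and section 4 gives the uniform error estimate. Extensions are discussed in section 5, and section 6 concludes.

We use the following notation. Neumann functions are extended evenly, so all function spaces are periodic. The norms of $L^2$ and $H^\sigma$ are $\|\cdot\|$ and $\|\cdot\|_\sigma$. With Littlewood–Paley projections $P_k$, $k=1,2,4,\dots$, the norm of the Hölder–Zygmund space $\mathcal C^\sigma$ is $|\phi|_\sigma=\sup_kk^\sigma\|P_k\phi\|_{L^\infty}$. We use the standard embedding, interpolation and product estimates for these spaces [3]. Finally, $t_n=n\tau$ and $e^n=u^n-u(t_n)$.

## 2. Local regularity bounds

### 2.1. Two technical lemmas

Let $p$ be smooth and supported in a fixed compact subinterval of $(0,\infty)$. Put $\|p\|_*=\|p\|_{C^5}$ and $\Pi_p=p(h\sqrt A)$ for $0<h\le1$. Then $\Pi_p$ is convolution over $\mathbb R^d$ with a kernel bounded by

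$$C\|p\|_*\,h^{-d}(1+|x|/h)^{-d-2}.\tag{2.1}$$

The first lemma is a simple case of Bony's paralinearization [4]. We include the proof to record the dependence on $p$.

**Lemma 2.1.** *Let $(q,X)=(2,H^\sigma)$ with $\sigma\ge0$, or $(q,X)=(\infty,\mathcal C^\sigma)$ with $\sigma>0$. For $i=2,3$,*

$$\|\Pi_p(\phi^i)-i\phi^{i-1}\Pi_p\phi\|_{L^q}\le C\|p\|_*h^{\sigma+1/4}|\phi|_{1/4}^{i-1}\|\phi\|_X,\tag{2.2}$$

$$\|\Pi_p(b\phi)-b\Pi_p\phi\|\le C\|p\|_*h^{\sigma+1/4}|b|_{\sigma+1/4}\|\phi\|_\sigma.\tag{2.3}$$

*Proof.* Let $\|p\|_*=1$. By (2.1), the $L^q$ norms of $[\Pi_p,b]\phi$ and $\phi\,\Pi_pb$ are at most $Ch^{1/4}|b|_{1/4}\|\phi\|_{L^q}$. Split $\phi=\phi_<+\phi_>$ smoothly at frequency $c/h$. Choose $c$ so small that $\Pi_p$ annihilates low-frequency parts and products of two of them. We have $\|\phi_>\|_{L^q}\le Ch^\sigma\|\phi\|_X$.

The form $T(b,\phi)=\Pi_p(b\phi)-b\Pi_p\phi-\phi\Pi_pb$ equals $T(b,\phi_>)+T(b_>,\phi_<)$. Therefore

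$$\|T(b,\phi)\|_{L^q}\le Ch^{\sigma+1/4}\big(|b|_{1/4}\|\phi\|_X+|\phi|_{1/4}\|b\|_X\big).$$

The expressions in (2.2) are $T(\phi,\phi)$ and $T(\phi^2,\phi)+\phi T(\phi,\phi)$. For (2.3), write $[\Pi_p,b]\phi=[\Pi_p,b]\phi_>+\Pi_p(b_>\phi_<)$. ∎

The next lemma is the backward estimate. It rests on the identity

$$\bar z^n=-(z^{n+1}-z^n)+2z^{n+1/2}-z^{n-1/2}.\tag{2.4}$$

**Lemma 2.2.** *Let $B'\Subset B$ be concentric balls, $z^n\in H^1(B)$, and $Z^n=z^{n+1/2}$. Suppose that, for $j\le n\le J$,*

$$LZ^n+a^n\bar z^n=f^n\ \text{ in }B,\qquad a^n\ge c_0>0,\qquad\|a^n\|_{L^3(B)}\le M_0.$$

*Then $\|z^j\|_{H^1(B')}^2+\sum_{n=j}^J\int_{B'}a^n|\bar z^n|^2\le CY$, where $C$ is independent of $j,J$ and*

$$Y=\|z^{J+1}\|_{H^1(B)}^2+\|Z^{j-1}\|_{H^1(B)}^2+\sum_{n=j}^J\big(\|f^n\|_{L^2(B)}^2+\|Z^n\|_{H^{-1}(B)}^2\big).$$

*Proof.* Let $\Psi(\rho)$ be the quantity to be estimated, taken on the concentric ball $B_\rho$. For radii $\rho_1<\rho_2$ between those of $B'$ and $B$, choose cutoffs $\chi,\tilde\chi$ supported in $B_{\rho_2}$, with $\chi=1$ on $B_{\rho_1}$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Below, $K$ denotes constants of the form $C(\rho_2-\rho_1)^{-k}$.

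Put $b(z)=(L\chi z,\chi z)$. By (2.4) and the Cauchy–Schwarz inequality,

$$2(L\chi Z^n,\chi\bar z^n)\ge b(z^n)-b(z^{n+1})+b(Z^n)-b(Z^{n-1}).$$

Test $L\chi Z^n+a^n\chi\bar z^n=\chi f^n+[A,\chi]Z^n$ with $\chi\bar z^n$ and sum over $n$. With Poincaré's inequality this gives

$$\Psi(\rho_1)\le KY+K\sum_n\|\tilde\chi Z^n\|_1^2.$$

Since $L^{3/2}\subset H^{-1/2}$ and $\|a\bar z\|_{L^{3/2}}\le\|a\|_{L^3}^{1/2}\|a^{1/2}\bar z\|_{L^2}$, interior elliptic regularity yields

$$\|\tilde\chi Z^n\|_{3/2}^2\le K\Big(\int_{B_{\rho_2}}a^n|\bar z^n|^2+\|f^n\|_{L^2(B)}^2+\|Z^n\|_{H^{-1}(B)}^2\Big).\tag{2.5}$$

Interpolating $H^1$ between $H^{3/2}$ and $H^{-1}$ and using Young's inequality, we obtain $\Psi(\rho_1)\le\frac12\Psi(\rho_2)+KY$. For a bounded function $\Psi$, this inequality for all $\rho_1<\rho_2$ implies the bound $CY$ at the inner radius [7, Chapter V, Lemma 3.1]. ∎

### 2.2. A persistent phase forces smooth data

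In this subsection $\tau$ is fixed and the $\xi^n$ are arbitrary real numbers. We assume only (1.2) and (1.4). Set

$$U^n=u^{n+1/2},\quad D^n=v^{n+1/2}=U^{n+1}-U^n,\quad w^n=\bar v^n,\quad V^n=\tfrac32U^n-\tfrac12U^{n-1},$$

$$\zeta^n=\xi^{n+1}-\xi^n,\qquad\nu_n=\sum_{|i-n|\le1}\|v^i\|_{-1}.$$

Equation (1.2) says that

$$LU^n=-\tau^{-1}A^{-1}v^n-\xi^ng(\bar u^n)+\text{const}.\tag{2.6}$$

Since $H^1\subset L^6$, the $U^n$, $n\ge0$, are bounded in $H^2\subset C^{1/2}$. By (1.4) and interpolation, $v^n\to0$ in $L^q$ for $q<6$, and $D^n\to0$ uniformly. Consequently, every limit point $(u_*,\xi_*)$ of $(u^n,\xi^n)$ in $L^2\times\mathbb R$ satisfies

$$A\big(Lu_*+\xi_*g(u_*)\big)=0,\tag{2.7}$$

and $U^n,V^n\to u_*$ uniformly along the same subsequence.

We have $\bar u^{n+1}=V^n+w^n/2$ and $\bar u^n=V^n-w^n/2$. Taking differences in (2.6) therefore gives, with constants $c^n$,

$$LD^n+G^n(V^n,w^n)=f^n:=-\tau^{-1}A^{-1}(v^{n+1}-v^n)-\zeta^ng(V^n)+c^n,\tag{2.8}$$

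$$G^n(V,w)=\xi^{n+1/2}\big(g'(V)w+\tfrac14w^3\big)+\tfrac34\zeta^nVw^2.$$

**Proposition 2.3.** *Assume (1.2), (1.4), and, for some $x_0\in\Omega$,*

$$\liminf\xi^n>0,\qquad\liminf\|u^n-m\|>0,\qquad\liminf g'(U^n(x_0))>0.$$

*Then $u^0$ is smooth on a ball. More precisely, there are a ball $B$ with rational center and radius and an integer $K$ such that $\|u^0\|_{H^k(B)}\le C(k,B,K)$ for all $k$. The constants $C(k,B,K)$ do not otherwise depend on the solution, on $\tau$, or on $\lambda$.*

*Proof.* By equicontinuity, $g'(V^n)$ has a positive lower bound on a ball $B$ around $x_0$ for large $n$. We shall shrink $B$ finitely many times without renaming it.

*Step 1: summability of the increments.* Fix a concentric ball $B'\Subset B$. For large $n$, the functions $1$ and $g(V^n)$ are uniformly linearly independent in $H^{-3}(B')$. Otherwise some limit point $u_*$ would have $g(u_*)$, and hence $u_*$, constant on $B'$. Solutions of (2.7) are analytic, so $u_*\equiv m$, which is excluded.

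Measuring (2.8) in $H^{-3}(B')$ now gives

$$|\zeta^n|+|c^n|\le C\nu_n+C\int_{B'}\big(|w^n|^2+|w^n|^3\big)\le C\nu_n+C\|w^n\|\Big(\int_{B'}|w^n|^2+|w^n|^4\Big)^{1/2}.\tag{2.9}$$

In particular $\zeta^n\to0$. Hence there are $N\ge1$ and $c_0>0$ such that

$$c_0(1+w^2)\le\partial_wG^n(V^n(x),w)\le C(1+w^2)\qquad(n\ge N,\ x\in B,\ w\in\mathbb R).\tag{2.10}$$

Note also that $\|f^n\|_1\le C(\nu_n+|\zeta^n|+|c^n|)$. Apply Lemma 2.2 with $z=v$ and $a^n=\int_0^1\partial_wG^n(V^n,\theta w^n)\,d\theta$. For $S=\sum_{n=j}^J\int_{B'}(|w^n|^2+|w^n|^4)$ we find

$$S\le C+CS\sup_{n\ge j}\|w^n\|^2.$$

Taking $j$ large bounds $S$ independently of $J$. We replace $B$ by $B'$ and use $v^n=\frac23w^n+\frac13v^{n-1}$ to conclude that

$$v,w\in\ell^2L^2(B)\cap\ell^4L^4(B),\qquad\zeta,c\in\ell^2,\qquad f\in\ell^2H^1.\tag{2.11}$$

*Step 2: $v^n\to0$ in $H^1_{\rm loc}(B)$.* Let $\chi\in C_c^\infty(B)$. By (2.5), (2.8) and (2.11), the sequence $L\chi D^n$ belongs to $\ell^2L^2+\ell^{4/3}L^{4/3}$. The operators $S_k=I-e^{-A/k}$ have norm at most $2$ on every $L^q$. The increment of $(L\chi v^n,S_k\chi v^n)$ equals

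$$2\big(L\chi D^n,S_k\chi(v^{n+1}-v^n)\big),$$

so it is bounded by a summable sequence independent of $k$. For fixed $k$, we also have $(L\chi v^J,e^{-A/k}\chi v^J)\to0$ as $J\to\infty$. Thus

$$\limsup_J\,(L\chi v^J,\chi v^J)\le(L\chi v^j,S_k\chi v^j)+o(1)\qquad(j\to\infty),$$

with $o(1)$ uniform in $k$. Let $k\to\infty$ and then $j\to\infty$.

*Step 3: a local $H^2$ bound.* Write $\delta_y\phi=\phi(\cdot+y)-\phi$. Suppose that the $V^n$, $n\ge N$, are uniformly $\alpha$-Hölder on $B$, with $\alpha\le1$. On a smaller ball,

$$\delta_y\big[G^n(V^n,w^n)\big]=a^n\delta_yw^n+O\big(|y|^\alpha(|w^n|+|w^n|^2)(\cdot+y)\big),$$

where $a^n=\int_0^1\partial_wG^n(V^n,w^n+\theta\delta_yw^n)\,d\theta$. By (2.10), Lemma 2.2 applies to $z=\delta_yv$. The term at $J+1$ tends to zero by Step 2. All other terms of $Y$ are $O(|y|^{2\alpha})$, by (2.11) and the $H^2$ bound on $D^n$. After shrinking $B$,

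$$\sup_{j\ge N}\|\delta_yv^j\|_{H^1(B)}\le C|y|^\alpha.$$

First take $\alpha=\frac12$. Then $v^j$ is locally bounded in $H^\sigma$ for every $\sigma<\frac32$, hence in $L^{12}$. The same holds for $u^j=U^j-v^j/2$. By (2.6), $U^j$ is locally bounded in $W^{2,4}\subset C^1$. After increasing $N$ we can therefore take $\alpha=1$, and obtain $\sup_n\|u^n\|_{H^2(B)}<\infty$. The finitely many earlier indices are covered by $u^n=2U^n-u^{n+1}$.

*Step 4: higher regularity.* Fix $B$, with rational center and radius. We show by induction that, for $\sigma=0,\frac18,\frac28,\dots$,

$$u\in\ell^\infty H^\sigma_{\rm loc}(B),\qquad v\in\ell^2H^\sigma_{\rm loc}(B).\tag{2.12}$$

The case $\sigma=0$ is known. Assume (2.12). By Step 3 and (2.6), $U^n$ for $n\ge0$ and $V^n$ for $n\ge1$ are bounded in $H^{\sigma+2}_{\rm loc}$. Hence $(f^n)_{n\ge N}\in\ell^2H^{\sigma+2}_{\rm loc}$.

Take concentric balls $B_2\Subset B_1\Subset B$, and $\chi\in C_c^\infty(B)$ equal to one near $\bar B_1$. The sequence $\tilde f^n=L\chi D^n+G^n(\chi V^n,\chi w^n)$ lies in $\ell^2H^{-2}$ and equals $f^n$ near $\bar B_1$. By the rapid decay of the kernel of $P_k$, the norm of $P_k\tilde f$ in $\ell^2L^2(B_1)$ is $O(k^{-\sigma-2})$.

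The coefficients of the cubic polynomial $G^n(\chi V^n,\cdot)$ are bounded in $H^{\sigma+2}\subset\mathcal C^{\sigma+1/4}$, and $\chi w^n$ is bounded in $\mathcal C^{1/4}$. Lemma 2.1 gives

$$\big\|P_kG^n(\chi V^n,\chi w^n)-\partial_wG^n(\chi V^n,\chi w^n)P_k(\chi w^n)\big\|\le Ck^{-\sigma-1/4}\|\chi w^n\|_\sigma.$$

Apply Lemma 2.2 on $B_1$ to $z=P_k(\chi v)$, with $j=N$ and $J\to\infty$. The terminal term vanishes because $v^J\to0$ in $H^{-1}$. The terms containing $Z=P_k(\chi D)$ are $O(k^{-2\sigma-2})$. Hence

$$\sum_{n\ge N}\|P_k(\chi w^n)\|_{L^2(B_2)}^2\le Ck^{-2\sigma-1/2}.$$

By (2.3), the same bound holds for $\sum_n\|P_k(\chi'w^n)\|^2$ when $\chi'\in C_c^\infty(B_2)$. Summing over dyadic $k$ shows that $(w^n)_{n\ge N}\in\ell^2H^{\sigma+1/8}_{\rm loc}$. We now use, in this order,

$$v^N=\tfrac12(w^N+D^{N-1}),\quad v^n=\tfrac23w^n+\tfrac13v^{n-1}\ (n>N),\quad v^n=2D^n-v^{n+1}\ (n<N),$$

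and $u^n=U^n-v^n/2$. They give (2.12) with $\sigma+\frac18$.

The constants in Step 4 depend only on $\sigma$, the balls, and an integer $K$ bounding

$$\tau,\ \tau^{-1},\ \lambda,\ M,\ N,\ c_0^{-1},\ \sup_n\|u^n\|_{H^2(B)},\ \sum_n\big(\|v^n\|_{L^2(B)}^2+|\zeta^n|^2+|c^n|^2\big).$$

This proves the last assertion, on the ball of half the radius. ∎

## 3. Loss of convergence

### 3.1. Every time step

**Theorem 3.1.** *There is a dense $G_\delta$ set $\mathcal G\subset C^\infty$ with the following property. Let $u^0\in\mathcal G$, or let $u^0\in H^1$ be smooth on no ball. For every $\tau>0$, every $\lambda\ge0$, and every solution of (1.2) satisfying (1.4), at least one of the following holds:*

1. *$\liminf\xi^n\le0$;*
2. *$\liminf\|u^n-m\|=0$;*
3. *$\liminf|u^{n+1/2}(x)|\le\sqrt{(1+\lambda)/3}$ for every $x\in\Omega$.*

*Moreover, if $u_\infty$ is a nonconstant equilibrium of (1.1) with $\Gamma>0$, then*

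$$\limsup_{n\to\infty}\|u^n-u_\infty\|\ge\delta_0,\tag{3.1}$$

*where $\delta_0>0$ depends only on $u_\infty$, $\lambda$ and $M$. For the SAV scheme, $\delta_0$ is thus independent of $\tau$.*

When $\lambda=0$, the third alternative says that every point of the domain returns arbitrarily close to the spinodal interval, infinitely often.

*Proof.* The set of $\phi\in C^\infty$ with $\|\phi\|_{H^k(B)}\le C(k,B,K)$ for all $k$ is closed. It has empty interior, because a Fourier mode of high frequency can be made small in any finite number of norms and large in a higher one. Let $\mathcal G$ be the complement of the countable union of these sets. It is dense by Baire's theorem, and Proposition 2.3 gives the three alternatives.

The solutions of (2.7) with $\|u_*\|_1+|\xi_*|\le M$ form a compact subset of $C^0\times\mathbb R$. Since $g(u_\infty)$ is nonconstant, $u_*=u_\infty$ forces $\xi_*=1$. Choose $x_0\in\Omega$ with $g'(u_\infty(x_0))>\Gamma/2$. By compactness there is a $\delta_0>0$ such that $\|u_*-u_\infty\|\le\delta_0$ implies that $\xi_*\ge\frac12$, $g'(u_*(x_0))\ge\Gamma/2$, and $u_*$ is nonconstant. If (3.1) failed, every limit point would have these properties, and none of the alternatives could hold. ∎

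### 3.2. The breakdown time

We say that $u^0$ has *exact regularity $s$* if $u^0\in\mathcal C^\sigma$ for all $\sigma<s$ and

$$\|\Pi_pu^0\|_{L^2(B)}\ge h^{s+\epsilon}\quad\text{for all sufficiently small }h,\tag{3.2}$$

for each ball $B\subset\Omega$, each nonzero $p\in C_c^\infty(0,\infty)$, and each $\epsilon>0$. Random Fourier series have this property; see Remark 3.5.

**Theorem 3.2.** *Let $u^0$ have exact regularity $s>2$. Assume that $u(t)\to u_\infty$ in $H^2$, where $u_\infty$ is nonconstant and linearly stable with $\Gamma>0$. Set*

$$T_*=\frac{s-1}{2\Gamma^2}\log\frac1\tau.$$

*There is a $\delta_0>0$ such that, for every sufficiently small $\epsilon>0$, the solution of (1.2)–(1.3) satisfies*

$$\lim_{\tau\to0}\ \max_{t_n\le(1-\epsilon)T_*}\big(\|e^n\|_1+|r^n-Q[u(t_n)]|\big)=0,\tag{3.3}$$

$$\liminf_{\tau\to0}\ \max_{t_n\le(1+\epsilon)T_*}\|e^n\|\ge\delta_0.\tag{3.4}$$

*Furthermore, if $g'(u_\infty(x_0))=\Gamma$, the average of $\xi^ng'(\bar u^n(x_0))$ over $T_*\le t_n<(1+\epsilon)T_*$ is at most $\Gamma/2+o(1)$.*

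As in nonlinear instability arguments such as [8], we compare all errors with the fastest linear growth. From now on $h=\sqrt\tau$ and $l=\log(1/h)$, so that $\Gamma^2T_*=(s-1)l$. Define

$$\gamma^j=\xi^jg'(\bar u^j),\qquad\Theta_n=\tau\sum_{j<n}\max_x(\gamma^j)_+^2,\qquad\Phi_{j,n}(x,\eta)=\tau\sum_{i=j}^{n-1}\omega(\gamma^i(x),\eta).$$

By (1.5), $\Phi_{j,n}\le\Theta_n-\Theta_j$. We write (1.2) as

$$u^{n+1}=\mathcal Ru^n-\xi^n\mathcal Kg(\bar u^n),\qquad\mathcal R=\frac{1-\tau AL/2}{1+\tau AL/2},\quad\mathcal K=\frac{\tau A}{1+\tau AL/2}.\tag{3.5}$$

**Lemma 3.3.** *Let $\sigma>0$ and $N_j=\max_{i\le j}|u^i|_\sigma$, and suppose that $|u^j|_{1/4}\le M_1$ for $j<n$. Fix $x$, and put $p_j=pe^{\Phi_{j,n}(x,\cdot)}$. Then*

$$\big|(-1)^n\Pi_pu^n(x)-\Pi_{p_0}u^0(x)\big|\le C(M_1)h^{\sigma+1/4}(1+t_n)\max_{j<n}\|p_{j+1}\|_*N_j.\tag{3.6}$$

*Proof.* At wave number $\eta/h$, the symbols of $\mathcal R$ and $\mathcal K$ are $-1+4\tau\eta^{-4}+O(\tau^2)$ and $2\tau\eta^{-2}+O(\tau^2)$. These expansions hold in $C^5$ on the support of $p$. For $j\ge1$ and any symbol $\psi$ supported there, (3.5) gives $\|\Pi_\psi U^{j-1}\|_{L^\infty}\le C\tau h^\sigma\|\psi\|_*N_j$. Since $\bar u^j=2u^j-U^{j-1}$, (2.2) implies

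$$\xi^j\Pi_\psi g(\bar u^j)(x)=2\gamma^j(x)\Pi_\psi u^j(x)+O(h^{\sigma+1/4}\|\psi\|_*N_j).$$

Inserting this into (3.5), we get

$$\Pi_{p_{j+1}}u^{j+1}(x)=-\Pi_{p_j}u^j(x)+O(\tau h^{\sigma+1/4}\|p_{j+1}\|_*N_j).$$

For $j=0$ the same formula holds with remainder $O(\tau h^\sigma\|p_1\|_*N_0)$. Multiply by $(-1)^{j+1}$ and sum. ∎

We also need the elementary bound

$$\|pe^{\pm\Phi_{j,n}}\|_*\le C(M_1)\|p\|_*(1+t_n)^5\exp\big(\max_{\operatorname{supp}p}\pm\Phi_{j,n}\big).\tag{3.7}$$

**Lemma 3.4.** *Let $0<\beta<s$ and $\epsilon>0$. If $h$ is small, $t_n\le2T_*$, and $\Theta_n\le(s-\frac34)l$, then*

$$\max_{j\le n}|u^j|_\beta\le C\big(1+h^{s-\beta-\epsilon}e^{\Theta_n}\big).\tag{3.8}$$

*In particular, $|u^j|_{1/2}\le C$ for $j\le n$.*

*Proof.* We argue by induction on $n$, assuming $|u^j|_{1/4}\le M_1$ for $j<n$. The constant $M_1\ge1+|u^0|_{1/4}$ is chosen below.

Let $\rho_k=\min(\tau k^4,(\tau k^4)^{-1})$ and $\kappa_k=\min(\tau k^2,k^{-2})$. On the $k$th annulus, $k\ge2$, rescaled to unit size, the symbol of $\mathcal R$ has modulus at most $1-c\rho_k$, and its derivatives are $O(\rho_k)$. The symbol of $\mathcal K$ and its derivatives are $O(\kappa_k)$. By (2.1), $\mathcal R^j$ and $\mathcal K$ act on this block with $L^\infty$ norms at most $Ce^{-cj\rho_k}$ and $C\kappa_k$. Duhamel's formula and the product estimate give

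$$k^\beta\|P_ku^n\|_{L^\infty}\le C|u^0|_\beta+CM_1^2\kappa_k\sum_{j<n}e^{-c(n-1-j)\rho_k}\max_{i\le j}|u^i|_\beta,\tag{3.9}$$

with $C$ independent of $M_1$. For a large parameter $\Lambda$, we distinguish four ranges.

- If $k\le\Lambda$, then $k^\beta\|P_ku^n\|_{L^\infty}\le C\Lambda^{\beta+1/2}$, by (1.4) and Bernstein's inequality.
- If $\Lambda<k\le1/(\Lambda h)$, we use (3.9) and $\kappa_k/\rho_k\le\Lambda^{-2}$.
- If $1/(\Lambda h)<k<\Lambda/h$, we use (3.6) and (3.7).
- If $k\ge\Lambda/h$, we use (3.9) and $\kappa_k\le\tau\Lambda^{-2}$.

Fix $\sigma\in(\beta,s)$ and $\epsilon_1>0$, and let $X=\max_{j\le n}e^{-\Theta_j-\epsilon_1t_j}|u^j|_\sigma$. The four estimates, with exponent $\sigma$, yield

$$X\le C_\Lambda+\big(CM_1^2(1+\epsilon_1^{-1})\Lambda^{-2}+C_\Lambda h^{1/4}l^6\big)X.$$

Here $C_\Lambda$ may depend on $M_1$ and $\epsilon_1$. Taking $\Lambda$ large and then $h$ small bounds $X$.

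Next let $X_\beta=\max_{j\le n}|u^j|_\beta$. We use the first two ranges with a new $\Lambda$, and the bound on $X$ for all $k>1/(\Lambda h)$. This gives

$$X_\beta\le C\big(\Lambda^{\beta+1/2}+|u^0|_\beta+M_1^2\Lambda^{-2}X_\beta\big)+(\Lambda h)^{\sigma-\beta}Xe^{\Theta_n+\epsilon_1t_n}.$$

Choose $\Lambda$ to be a large multiple of $M_1$, $\sigma$ close to $s$, and $\epsilon_1$ small. Then

$$X_\beta\le C_1\big(M_1^{\beta+1/2}+|u^0|_\beta\big)+C(M_1)h^{s-\beta-\epsilon}e^{\Theta_n},$$

with $C_1$ independent of $M_1$. For $\beta=\frac14$ and $\epsilon=\frac18$, the last term tends to zero. The induction closes if $C_1(M_1^{3/4}+|u^0|_{1/4})\le M_1-1$, which holds for large $M_1$. ∎

*Proof of Theorem 3.2.* Let $\varrho^n=r^n-Q[u^n]$. By (1.4), $\|v^n\|\le C\tau^{1/4}$. Hence (1.3) implies

$$|\xi^n-1|\le C(|\varrho^n|+\tau^{1/4}).\tag{3.10}$$

*Step 1: accuracy before $T_*$.* Let $t_n\le(1-\epsilon)T_*$, and assume inductively that $|e^j|_{1/4}+|\xi^j-1|\le\theta$ for $j<n$. The small number $\theta$ will depend on $\epsilon$ but not on $\tau$. After a time $T_\theta$ we have $\|\gamma^j-g'(u_\infty)\|_{L^\infty}\le C\theta$. For small $\theta$ and $\tau$, therefore,

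$$\Theta_n\le(\Gamma^2+C\theta)t_n+C_\theta\le(1-\epsilon/2)(s-1)l.$$

Put $\alpha=\min(1,(s-1)\epsilon/8)$. Lemma 3.4 with $\beta=1+2\alpha$ bounds $u^j$, $j\le n$, in $\mathcal C^{1+2\alpha}\subset H^{1+\alpha}$. Interpolation with (1.4) and Hölder's inequality give, with $a=\alpha/6$,

$$\max_{j<n}\|v^j\|_1\le C\tau^a,\qquad\sum_{j<n}\|v^j\|^2\le Ct_n^{1/(2+\alpha)}\tau^{\alpha/(2+\alpha)}\le C\tau^a.$$

On bounded subsets of $L^\infty$, $Q''$ is a bounded form on $L^2$. Thus $|\varrho^{j+1}-\varrho^j|\le C(\|v^j\|^2+\|v^{j-1}\|^2)$. It follows that $|\varrho^j|+|\xi^j-1|\le C\tau^a$ for $j\le n$.

The piecewise linear interpolant $\hat u$ consequently satisfies

$$\hat u_t=-A(A\hat u+\hat u^3-\hat u+\mathcal E),\qquad\|\mathcal E\|_{-1}\le C\tau^a.$$

The error $e=\hat u-u$ is bounded in $H^1$, so

$$\frac12\frac d{dt}\|A^{-1/2}e\|^2+\int_\Omega|\nabla e|^2+(\hat u^2+\hat uu+u^2-1)e^2\,dx\le C\tau^a.$$

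The integral is always at least $-\frac14\|A^{-1/2}e\|^2$. For $t\ge T_\theta+1$, both $\hat u$ and $u$ are uniformly within $C\theta$ of $u_\infty$; on the last time step this uses $\|v^{n-1}\|_{L^\infty}=o(1)$. Since $\mathcal H\ge0$, the integral is then at least

$$\theta\mathcal H(e)-C\theta\|e\|^2\ge\theta\big(\|\nabla e\|^2-C\|e\|^2\big)\ge-C\theta\|A^{-1/2}e\|^2.$$

Gronwall's inequality yields $\|e(t)\|_{-1}^2\le C_\theta\tau^ae^{C\theta t}$, with the $C$ in the exponent independent of $\theta$. Choose $\theta$ so that $e^{C\theta T_*}\le\tau^{-a/2}$. Interpolation now gives $\|e^n\|_1+|e^n|_{1/4}=o(1)$, uniformly in $n$. This closes the induction and proves (3.3).

*Step 2: the averaged bound.* Let $n$ be the first index with $t_n\ge(1+\epsilon)T_*$, and put $\eta_0=\sqrt{2/\Gamma}$. Step 1 holds with arbitrarily small $\epsilon$. Hence $\gamma^j=g'(u_\infty)+o(1)$ on $[0,T_*]$, except on time intervals of total length $o(l)$. As long as $\Theta_j\le(s-\frac34)l$, Lemma 3.4 bounds $|\gamma^j|_{1/2}$ independently of $\epsilon$. Therefore both $\Theta_j$ and $\Phi_{0,j}(x_0,\eta_0)$ equal

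$$\Gamma^2\min(t_j,T_*)+O(\epsilon l).$$

For small $\epsilon$, the restriction on $\Theta_j$ is never reached, and these statements hold for all $j\le n$.

Suppose that, along a sequence $\tau\to0$, the average in the theorem is at least $\Gamma/2+\kappa$, with $\kappa>0$. Since $\omega(\gamma,\eta_0)=2\Gamma\gamma-\Gamma^2$,

$$\Phi_{0,n}(x_0,\eta_0)\ge(s-1)l+2\Gamma\kappa\epsilon T_*-o(l).$$

The functions $\Phi_{0,j}/l$ are equicontinuous near $(x_0,\eta_0)$. If $\epsilon$ is small, we can thus find a ball $B\subset\Omega$, a nonzero $\psi\in C_c^\infty(0,\infty)$, and $c>0$ such that, on $B\times\operatorname{supp}\psi$,

$$\Phi_{0,n}\ge(s-1+c)l,\qquad\Theta_j-\Phi_{0,j}\le l/32\quad(j\le n).$$

For each $x\in B$, apply Lemma 3.3 with $\sigma=s-\frac18$ and $p=\psi e^{-\Phi_{0,n}(x,\cdot)}$. Then $p_j=\psi e^{-\Phi_{0,j}(x,\cdot)}$, and $N_j\le Ce^{\Theta_j}$ by Lemma 3.4. By (3.7), the remainder in (3.6) is at most $Cl^6h^{s+1/8-1/32}\le h^{s+1/16}$.

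Let $\tilde\psi\in C_c^\infty(0,\infty)$ equal one on $\operatorname{supp}\psi$. By (2.1) and (3.7), $|\Pi_pu^n(x)|$ is at most $Cl^5h^{s-1+c}$ times the convolution of $|\Pi_{\tilde\psi}u^n|$ with a kernel of bounded mass, and this kernel is the same for all $x\in B$. The energy bound gives $\|\Pi_{\tilde\psi}u^n\|\le Ch$. Hence

$$\|\Pi_\psi u^0\|_{L^2(B)}\le Cl^5h^{s+c}+Ch^{s+1/16},$$

which contradicts (3.2).

*Step 3: the $L^2$ error.* Suppose that $\|e^j\|\le\delta\le1$ for $t_j\le(1+\epsilon)T_*$, along a sequence $\tau\to0$. For $T_*\le t_j<(1+\epsilon)T_*$, the $\mathcal C^{1/2}$ bound and interpolation give $\|\bar u^j-u_\infty\|_{L^\infty}\le C\delta^{1/4}+o(1)$.

Choose a smooth $\phi$ with $(Ag(u_\infty),\phi)=1$. Testing (1.2) with $\phi$ yields

$$(v^j,\phi)=-\tau\big(\xi^j-1+O(\delta)+o(1)\big).$$

The left-hand side telescopes, so the average of $\xi^j$ over these indices is $1+O(\delta)+o(1)$. The average of $\gamma^j(x_0)$ is then $\Gamma+O(\delta^{1/4})+o(1)$. This contradicts Step 2 if $\delta$ is below a threshold independent of $\epsilon$. ∎

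**Remark 3.5.** The hypotheses are met in simple situations.

- Let $(\mu_j,\varphi_j)$ be the nonconstant orthonormal trigonometric eigenpairs of $A$, and let $X_j$ be independent standard Gaussians. A smooth function plus any nonzero multiple of $\sum_jX_j\mu_j^{-s/2-d/4}\varphi_j$ almost surely has exact regularity $s$. The Hölder regularity is standard. For the series, the norm in (3.2) has mean square at least $ch^{2s}$ and is $Ch^{s+d/2}$-Lipschitz in $(X_j)$. Gaussian concentration and the Borel–Cantelli lemma give (3.2) for $h=1/i$. Between consecutive such values the symbol changes by $O(h)$, which is negligible.

- For $b>\pi/2$, let $u_\infty$ be the odd increasing solution of $u''=u^3-u$ on $(-b,b)$ with Neumann conditions. Its amplitude $a<1$ tends to $1$ as $b\to\infty$. For $H=A+3u_\infty^2-1$, direct computation gives $Hu_\infty=2u_\infty^3$ and $H(u_\infty^2-1)=(1-a^2)^2$. Testing the first identity with the second eigenfunction, which is odd, shows that the second eigenvalue is positive. By the second identity, $u_\infty^2-1$ is a negative direction of $\mathcal H$ that is $\mathcal H$-orthogonal to all functions of mean zero. Hence $u_\infty$ is nondegenerately stable, and it attracts all $H^2$-close data of mean zero. This remains true on boxes whose other sides have length at most $\pi$.

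## 4. Error estimate

We now show that the opposite sign of $\Gamma$ gives full accuracy for all time. Using the stability of the exact solution in place of Gronwall's inequality is a classical idea [10]. The new point is a uniform bound on the increments, for a scheme that does not smooth. We have not optimized the regularity assumption.

**Theorem 4.1.** *Let $u^0\in H^{18}$. Assume that $u(t)\to u_\infty$ in $H^2$, where $u_\infty$ is nondegenerately stable and $\Gamma<0$. There are $C$ and $\tau_0>0$ such that, for $\tau\le\tau_0$, the solution of (1.2)–(1.3) satisfies*

$$\sup_{n\ge0}\big(\|e^n\|_2+|r^n-Q[u(t_n)]|\big)\le C\tau^2.$$

*Proof.* Let $\mathcal S(t)$ be the flow of (1.1). By parabolic regularity, $u(t)$ is bounded in $H^{18}$. On functions of mean zero, the linearization at $u_\infty$ is self-adjoint and negative definite in $H^{-1}$. We apply the linearized stability argument of [9, Theorem 5.1.1] to differences of solutions, and use continuous dependence on bounded time intervals. This gives

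$$\|\mathcal S(t)\phi-\mathcal S(t)\phi'\|_2\le Ce^{-ct}\|\phi-\phi'\|_2\tag{4.1}$$

whenever $\phi,\phi'$ have mean $m$ and lie within a fixed small $H^2$ distance of the same point of the exact orbit.

Assume inductively that $\|e^j\|_2+|\varrho^j|\le\tau$ for $j\le n$. All constants below are independent of $n$ and $\tau$. By (3.10), $\xi^j=1+o(1)$ for $j\le n$. For $j<n$, the induction hypothesis and (1.3) give $\|w^j\|_2\le C\tau$ and $|\zeta^j|\le C\nu_j$. Recall that $\sum_j\nu_j^2\le C\tau$.

*Step 1: bounds on the increments.* Let $y^j=v^{j+1}-v^j$ and $a^j=\xi^{j+1/2}g'(V^j)$. For $0\le j<n$, (2.8) reads

$$\tau^{-1}A^{-1}y^j+LD^j+a^jw^j+\mathcal N^j+\zeta^jg(V^j)=c^j,\tag{4.2}$$

where $\mathcal N^j$ contains the quadratic and cubic terms in $w^j$. Suppose that, for an integer $1\le\sigma\le13$,

$$\|V^j\|_{\sigma+1}\le C\qquad(j<n).\tag{4.3}$$

This holds for $\sigma=1$. It implies $\|\mathcal N^j\|_k\le C\tau\|w^j\|_k$ for $k=\sigma,\sigma+1$.

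Put $Y^j=(Lv^j,A^\sigma v^j)\simeq\|v^j\|_{\sigma+1}^2$. Since $v^0=-\mathcal K(Lu^0+\xi^0g(u^0))$, we have $Y^0\le C\tau^2$. Test (4.2) with $A^\sigma y^j$, and estimate the last three terms on the left in $H^{\sigma+1}$ against $\|y^j\|_{\sigma-1}$. This gives

$$Y^{j+1}\le Y^j+C\tau(Y^j+Y^{j-1}+\nu_j^2).$$

Hence $Y^j\le C\tau^2$ on every fixed time interval.

After a fixed time, $a^j\le\Gamma/2<0$. From then on we use $w^j=-y^j+2D^j-D^{j-1}$, which is (2.4). By (4.3) and the embeddings into $L^6$ and $L^3$, the commutator of $a^j$ with $\sigma$ derivatives maps $H^{\sigma-1/2}$ boundedly into $L^2$. Therefore

$$-(a^jy^j,A^\sigma y^j)\ge c\|y^j\|_\sigma^2-C\|y^j\|_{\sigma-1}^2.$$

We bound the term $\mathcal N^j$ by $C\tau\|w^j\|_\sigma\|y^j\|_\sigma$, and the remaining terms as before. For small $\tau$ we obtain

$$Y^{j+1}-Y^j+c\big(\tau^{-1}\|y^j\|_{\sigma-1}^2+\|y^j\|_\sigma^2\big)\le C\tau\big(\|D^j\|_{\sigma+1}^2+\|D^{j-1}\|_{\sigma+1}^2+\nu_j^2\big).\tag{4.4}$$

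Elliptic regularity in (4.2) gives

$$\|D^j\|_{\sigma+2}\le C\big(\tau^{-1}\|y^j\|_{\sigma-1}+\|y^j\|_\sigma+\|D^j\|_\sigma+\|D^{j-1}\|_\sigma+\nu_j\big).$$

We may thus add $c\tau\|D^j\|_{\sigma+2}^2$ to the left of (4.4), after decreasing $c$. Sum over $j$, interpolate $H^{\sigma+1}$ between $H^{\sigma+2}$ and $H^{-1}$, and use (1.4). It follows that $Y^j$, $\sum\|y^j\|_\sigma^2$ and $\tau\sum\|D^j\|_{\sigma+2}^2$ are $O(\tau^2)$, where the sums run over these later times. Since $v^j=D^j-y^j/2$,

$$\max_{j\le n}\|v^j\|_{\sigma+1}\le C\tau,\qquad\sum_{j\le n}\|v^j\|_\sigma^2\le C\tau.\tag{4.5}$$

By (4.3) and (4.5), $\bar u^j$ is bounded in $H^{\sigma+1}$ for $j\le n$. Then (2.6) bounds $U^j$ in $H^{\sigma+3}$, which gives (4.3) for $\sigma+1$. We conclude that (4.5) holds with $\sigma=13$, and that $\|u^j\|_{14}\le C$ for $j\le n+1$.

*Step 2: the auxiliary variable.* Equation (4.2) implies

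$$\|y^j\|_4\le C\tau\sum_{|i-j|\le1}\|v^i\|_8\le C\tau^2\qquad(0\le j<n).$$

We have $U^j-\bar u^j=\frac12y^{j-1}$, with $y^{-1}=v^0$. Taylor expansion about $U^j$ gives

$$|\varrho^{j+1}-\varrho^j|\le C\big(\|y^{j-1}\|_2\|v^j\|_2+\|v^j\|_2^3\big).$$

By (4.5), $|\varrho^j|\le C\tau^2$ for $j\le n+1$. Hence $|\xi^j-1|\le C\tau^2$ for $1\le j\le n$, and $|\xi^0-1|\le C\tau$.

*Step 3: accumulation of errors.* Let $\mathcal F(\phi)=-A(L\phi+g(\phi))$. For $1\le j\le n$, Steps 1 and 2 show that

$$v^j=\tau\mathcal F(U^j)+O(\tau^3)\ \text{ in }H^2,\qquad v^j=\tau\mathcal F(u^j)+O(\tau^2)\ \text{ in }H^6.$$

Because $u^j$ is bounded in $H^{14}$, both $u^{j+1}$ and $\mathcal S(\tau)u^j$ equal

$$u^j+\tau\mathcal F(u^j)+\tfrac12\tau^2\mathcal F'(u^j)\mathcal F(u^j)+O(\tau^3)\quad\text{in }H^2.$$

For $j=0$ their difference is $O(\tau^2)$. By (4.1),

$$\|e^{n+1}\|_2\le\sum_{j=0}^n\big\|\mathcal S(t_{n-j})u^{j+1}-\mathcal S(t_{n-j})\mathcal S(\tau)u^j\big\|_2\le C\tau^2+C\tau^3\sum_{j\ge0}e^{-ct_j}\le C\tau^2.$$

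For small $\tau$ this closes the induction and proves the theorem. ∎

## 5. Miscellaneous extensions

### 5.1. Other scalar multipliers

Theorem 3.1 does not use (1.3). It applies to the relaxed Crank–Nicolson SAV scheme [11] when a fixed positive fraction of the dissipation is retained. It also applies to the Crank–Nicolson Lagrange multiplier scheme [6], which dissipates the *original* energy, whenever that scheme is solvable for all $n$ with bounded multipliers. Improving the agreement between the modified and original energies therefore does not remove the obstruction.

### 5.2. Spatial discretization

Fix $\tau$ and a datum as in Theorem 3.1, and suppose that $u(t)$ tends to a nonconstant equilibrium with $\Gamma>0$. Then $\|e^n\|\ge\frac34\delta_0$ for some finite $n$. Each SAV step is a coercive linear problem whose data depend continuously on the preceding values in $H^1\times\mathbb R$. The Fourier–Galerkin solutions thus converge at this step, and their error exceeds $\delta_0/2$ for all sufficiently large cutoffs $k_{\max}$.

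Our theorems make no claim for coarse grids. Formula (1.5) suggests that the instability is absent when $\tau\Gamma k_{\max}^2<1$, but this is a coupling between time step and mesh of the kind that unconditional stability is meant to avoid.

### 5.3. The exponential factor in error estimates

Under the hypotheses of Theorem 3.2, a bound $\|e^n\|\le Ce^{Kt_n}\tau^2$ for all $n$ and all small $\tau$ requires $K\ge4\Gamma^2/(s-1)$. Exponential growth in time, as in the constant of [15, Theorem 5.1], is therefore unavoidable, even when the exact solution is exponentially stable. For $u_t=\Delta(-\varepsilon\Delta u+\varepsilon^{-1}(u^3-u))$ with fixed $\varepsilon$, rescaling turns this condition into $K\ge4\Gamma^2/((s-1)\varepsilon^3)$.

## 6. Concluding remarks

Consider generic smooth data whose exact solution tends to a nonconstant, nondegenerately stable equilibrium. We have shown that the Crank–Nicolson SAV scheme converges uniformly in time, with second order, if

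$$\lambda>3\|u_\infty\|_{L^\infty}^2-1.$$

Under the opposite strict inequality it fails for every time step, although its energy law holds in both cases. For phases near $\pm1$, the splitting parameter should thus be taken larger than about $2$. For data of exact regularity $s$, we also found the leading-order time at which accuracy is lost below this threshold.

We have not treated the borderline case $\Gamma=0$ or potentials other than the quartic one. Nor have we shown that the numerical solution has a single limit after the breakdown; Theorem 3.1 only restricts its limit points.
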